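Claude

*Autonomous unpublished manuscript*

UDC 519.853

# ON THE NUMBER OF AUXILIARY MINIMIZATIONS IN FIXED-WEIGHT METHODS WITH A LEVEL AND MULTIPLIERS

$\boxed{\mathbf{1.}}$ Let $f$ be a convex function on a convex set $U\subset E_n$, and let $g:E_n\to E_m$ be affine. We wish to compute

$$f_*=\min\{f(x):x\in U,\ g(x)=0\}.\tag{1}$$

Golikov and Evtušenko [1, § 4] proposed solving such problems by repeated minimization of a function with two parameters, a level $\mu$ and a vector of multipliers $p$. We write their quadratic auxiliary problem (formula (13) of [1]) as

$$\min_{x\in U}\ (f(x)-\mu)_+^2+|g(x)+p|^2.\tag{2}$$

A constant has been dropped, the fixed weight $\tau$ has been absorbed into the scales of $g$ and $p$, and the positive part ensures convexity. Varying only $p$ gives multiplier methods of the type in [2]. Setting $p=0$ gives Morrison's method [3] and the faster tangent rule of [4] and [1], recalled in § 2. We ask how many problems (2) must be solved when the rule for choosing $(\mu,p)$ is arbitrary.

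Introduce the convex set

$$W=\{(v,u)\in E_1\times E_m:\ f(x)\le v,\ g(x)=u\ \text{ for some }x\in U\}.$$

Fix $R\ge1$. Our only further requirement on the problem is the following.

$\mathbf A_1$. The set $W$ is closed, $0\le f_*\le1$, and there is a vector $p_*$ with $|p_*|\le R$ such that $v+\langle p_*,u\rangle\ge f_*$ on $W$.

A solution $x$ of (2) gives the projection $w=(\max\{f(x),\mu\},g(x))$ of the point $q=(\mu,-p)$ on $W$. We call $q$ a *query* and $w$ its *answer*. A *method* chooses each query as an arbitrary function of the previous answers, and after $N$ queries outputs an estimate of $f_*$. Methods are deterministic unless stated otherwise.

Let $\mathcal E(N)$ be the infimum over methods of the worst error under $\mathbf A_1$. Let $N(\varepsilon)$ be the least number of queries that guarantees error at most $\varepsilon$. Given such an estimate $\hat f$, one more query $(\hat f,0)$ produces a point with $f(x)\le f_*+2\varepsilon$ and $|g(x)|\le\varepsilon$.

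Our examples will be polyhedra $W$ that are closed under increasing $v$. Each corresponds to a linear program (1) with $U=W$, $f=v$, $g=u$. In that program the point $x$ itself can be taken equal to the answer.

Nonquadratic auxiliary functions are also admitted in [1]. We therefore consider *generalized queries* as well. Such a query is a function $\Gamma$ satisfying the next condition, and its answer is the minimizer of $\Gamma$ on $W$.

$\mathbf A_2$. $\Gamma(v,u)=\gamma(v)+\Phi(u)$, where $\gamma$ is differentiable, $\gamma(v)-v^2/2$ is convex, and $\Phi$ is strongly convex, with any modulus, and has a 1-Lipschitz gradient.

An ordinary query corresponds to $\Gamma(w)=|w-q|^2/2$. Put

$$L=\ln(1/\varepsilon),\qquad \Lambda=\tfrac12\ln(1+R^2),\qquad M=m\ln R+\sqrt{mL}.$$

The symbols $C_1,C_2,\dots$ denote positive absolute constants.

**Theorem 1.** *Let $m\ge2$, $R\ge1$ and $L\ge2$. Then*

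$$C_1\min\Big\{\frac{L}{\ln L},\,M\Big\}\le N(\varepsilon)\le C_2\min\Big\{\frac{L}{\ln(2+L/\Lambda)},\,M\Big\}.\tag{3}$$

*The lower bound also holds for randomized methods that use generalized queries and succeed with probability greater than $3/4$ on each problem.*

The two sides have the same order if $\Lambda\le L^{9/10}$, and also if $M\le L/\ln L$. In particular, for fixed $R$,

$$N(\varepsilon)\asymp\min\Big\{\sqrt{m\ln(1/\varepsilon)},\ \frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\Big\}.$$

For many constraints there is a more precise statement.

**Theorem 2.** *If $m\ge2N$, then for deterministic methods with ordinary queries*

$$\frac12\Big(\frac{\Lambda}{2N+6\Lambda}\Big)^N\le\mathcal E(N)\le e^{\Lambda}\Big(\frac{\Lambda}{N}\Big)^N.\tag{4}$$

*The tangent rule achieves the upper bound for every $m$.*

Thus, for fixed $R$ and $m\ge2N$, no use of multipliers improves the guarantee of the tangent rule by more than a factor $2+o(1)$ per step. For few constraints the combination proposed in [1] is stronger than either of its parts. When $m=R=1$, we show in § 5 that the multiplier alone needs at least order $L$ queries, the level alone needs $(1+o(1))L/\ln L$, and the two together need $(1+o(1))\sqrt{2\log_2(1/\varepsilon)}$.

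The closest earlier results are upper bounds for the case $p=0$. The tangent rule reappears as the LP-Newton method [5], for which a bound linear in the input length is given in [7]. Newton and secant level-set methods reach residual $\varepsilon$ in $O(L)$ steps [6]. The upper bound in (4) follows from an argument of Radzik [8] and is not claimed as new. We know of no earlier bound below $L/\ln L$ for (2) under $\mathbf A_1$ alone, and of no lower bound covering arbitrary rules.

Our proofs use three general devices described in [9]: centres of gravity, nested boxes, and directions orthogonal to past queries. The last is applied to proximal oracles in [10]. The alternative between small width and loss of volume in § 2 is familiar from contextual search [11].

$\boxed{\mathbf{2.}}$ We begin with the upper bounds. The answer $w$ to a query $q$ is characterized by

$$\langle w-q,\,w'-w\rangle\ge0\qquad\text{for all }w'\in W.\tag{5}$$

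The *tangent rule* starts from $\mu_0=0$ and uses the queries $q_s=(\mu_s,0)$. Given the answer $w_s=(v_s,u_s)$, put $t_s=v_s-\mu_s$ and $\rho_s=|w_s-q_s|$. The rule stops if $\rho_s=0$, and otherwise sets

$$\mu_{s+1}=\mu_s+\rho_s^2/t_s=v_s+\langle u_s/t_s,u_s\rangle .$$

This is the value of the ordinary Lagrangian with multiplier $u_s/t_s$.

**Lemma 1.** *Unless the tangent rule has already found $f_*$, it gives $0\le f_*-\mu_N\le e^\Lambda(\Lambda/N)^N$.*

**Proof.** Let $\mu_s<f_*$. Condition $\mathbf A_1$ gives $f_*-\mu_s\le t_s+\langle p_*,u_s\rangle\le e^\Lambda\rho_s$. Inequality (5) with $w'=(f_*,0)$ gives $t_s(f_*-\mu_s)\ge\rho_s^2$. Hence $\mu_{s+1}\le f_*$, and $\kappa_s=t_s/\rho_s$ lies in $[e^{-\Lambda},1]$.

We may assume $\mu_N<f_*$. Apply (5) at step $s+1$ with $w'=w_s$. The Cauchy inequality gives $\rho_{s+1}\rho_s\ge\rho_{s+1}^2+t_{s+1}\rho_s/\kappa_s$, so that

$$\frac{\rho_{s+1}}{\rho_s}\le1-\frac{\kappa_{s+1}}{\kappa_s}\le\ln\frac{\kappa_s}{\kappa_{s+1}}.$$

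The first $N$ ratios therefore sum to at most $\Lambda$, and their product is at most $(\Lambda/N)^N$. Finally, $\rho_0\le1$. ∎

The second method places its query at distance much greater than the current error, in a direction given by a trial multiplier $c$.

**Lemma 2.** *Let $a\le f_*\le a+\delta$, $c\in E_m$, and $\delta,\omega>0$. Put $T=\delta/\omega$, and let $(v,u)$ be the answer for*

$$\mu=a-T,\qquad p=Tc.\tag{6}$$

*If $u=0$, then $v=f_*$. Otherwise $\nu=u/|u|$ satisfies $\langle p_*-c,\nu\rangle\ge-R\omega$. If, moreover, $\langle p_*-c,\nu\rangle\le\ell$ with $\ell\ge0$, then $a'=v+\langle c,u\rangle-\delta\omega/4$ satisfies*

$$a'\le f_*\le a'+\delta\,[\,\omega/4+\ell(\ell/\omega+R)\,].\tag{7}$$

**Proof.** Write $d=v-f_*$ and $\Delta=f_*-a\in[0,\delta]$. Inequality (5) with $w'=(f_*,0)$ reads

$$d^2+\Delta d+|u|^2+T(d+\langle c,u\rangle)\le0.\tag{8}$$

By $\mathbf A_1$, $d\ge-\langle p_*,u\rangle$. If $u=0$, these inequalities force $d=0$. Otherwise they give $|u|^2\le T\langle p_*-c,u\rangle+\delta R|u|$, that is,

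$$|u|\le T(\langle p_*-c,\nu\rangle+R\omega).$$

This proves the assertion about $\nu$ and shows that $|u|\le\delta(\ell/\omega+R)$.

From (8) we also obtain $d+\langle c,u\rangle\le\Delta^2/(4T)\le\delta\omega/4$, which is the left inequality in (7). The right one follows from $f_*\le v+\langle p_*,u\rangle\le v+\langle c,u\rangle+\ell|u|$. ∎

Set $A=4m(R+1)$ and $\omega=e^{-\sqrt{L/m}}/(2A^2)$. The method maintains an interval $[a,a+\delta]$ containing $f_*$, and a convex body $K$ containing the ball of radius $\omega$ about $p_*$. Initially the interval is $[0,1]$, and $K$ is the ball of radius $R+1$ about the origin.

At each step make the query (6), with $c$ the centre of gravity of $K$. Stop if $u=0$. Otherwise compute $\ell=\max_{\lambda\in K}\langle\lambda-c,\nu\rangle$ and proceed as follows.

(i) If $\ell\le A\omega$, replace the interval by (7). Its length is multiplied by at most $2A^2\omega=e^{-\sqrt{L/m}}$.

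(ii) If $\ell>A\omega$, replace $K$ by $K'=\{\lambda\in K:\langle\lambda-c,\nu\rangle\ge-(R+1)\omega\}$. By Lemma 2, $K'$ still contains the ball about $p_*$.

Grünbaum's theorem [12] says that a hyperplane through the centre of gravity of a convex body leaves at most the fraction $1-1/e$ of its volume on either side. In case (ii), contract $K'$ with ratio $\ell/(\ell+(R+1)\omega)$ towards a point where $\ell$ is attained. The image lies in $K\cap\{\langle\lambda-c,\nu\rangle\ge0\}$. Consequently

$$\operatorname{vol}K'\le\Big(1+\frac1{4m}\Big)^m\Big(1-\frac1e\Big)\operatorname{vol}K\le\frac56\operatorname{vol}K.$$

Case (ii) thus occurs at most $6m\ln((R+1)/\omega)$ times. After $\lceil\sqrt{mL}\,\rceil$ occurrences of case (i) we have $\delta\le\varepsilon$. Hence

$$N(\varepsilon)\le1+7\sqrt{mL}+6m\ln\big(32m^2(R+1)^3\big).\tag{9}$$

**Proof of the upper bound in Theorem 1.** The query $(\mu,0)$ equals its answer exactly when $\mu\ge f_*$. Bisection therefore gives $N(\varepsilon)\le2L$. Using this for $L\le\Lambda$, and Lemma 1 for $L>\Lambda$, we obtain

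$$N(\varepsilon)\le C_3L/\ln(2+L/\Lambda).\tag{10}$$

It remains to show that $N(\varepsilon)=O(M)$. If $m\ln(2m)\le M$, this follows from (9). If $L\le m$, it follows from bisection. In the remaining case $R<2m$ and $m<L<m\ln^2(2m)$. Then $\Lambda\le\ln(3m)$, and

$$\ln(2+L/\Lambda)\ge C_4\ln(2m)\ge C_4\sqrt{L/m}.$$

Now (10) gives $N(\varepsilon)=O(\sqrt{mL})$. ∎

$\boxed{\mathbf{3.}}$ We turn to the examples. Number the coordinates of $E_{m+1}$ from $0$ to $m$. For $\theta>0$ and an integer $0\le k\le m-1$, put

$$Q=[\theta,2\theta]\times\{1\}\times[0,k^{-1/2}]^k\times\{0\}^{m-1-k},$$

omitting the third factor when $k=0$. To a concave piecewise linear function $h$ on $Q$ assign the polyhedron

$$W(h)=\{w:\langle n,w\rangle\ge h(n)\ \text{ for all }n\in Q\}.$$

Its optimal value is $f_*=\max_Qh(n)/n^0$. A maximizing $n$ gives the multiplier $p_*=(n^1,\dots,n^m)/n^0$. Its norm is at most $\sqrt2/\theta$, and at most $1/\theta$ if $k=0$.

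A closed proper positively homogeneous concave function is the lower support function of the set it defines [13, § 13]. Hence $\inf_{W(h)}\langle y,\cdot\rangle$ equals $sh(n)$ when $y=sn$ with $s\ge0$ and $n\in Q$, and equals $-\infty$ otherwise. It follows that $w\in W(h)$ is the answer to $\Gamma$ if and only if either $\nabla\Gamma(w)=0$, or

$$\nabla\Gamma(w)=sn,\qquad s>0,\quad n\in Q,\quad\langle n,w\rangle=h(n).\tag{11}$$

Fix $0<\eta\le1/4$. Let $B\subset Q$ be a box with centre $c$ and half-lengths $r_i>0$ for $i\in I=\{0,2,3,\dots,k+1\}$. Write $\|n\|_B=\max_{i\in I}|n^i-c^i|/r_i$. A *state* is a quadruple $(h,B,b,\beta)$, with $\beta>0$, such that the function

$$\psi(n)=bn^0-\beta(\|n\|_B-1+\eta)_+$$

satisfies $h\le\psi$ on $Q$ and $h=\psi$ on $B$. In a state, $f_*=b$. We put $\delta=\beta\eta/(4\theta)$. The initial state has $B=Q$, $b=1$, $\beta=\theta/32$ and $h=\psi$.

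A *successor* is obtained by choosing

$$B'\subset\{n:\|n\|_B\le1-\eta\},\quad r_i'\ge r_i/4,\qquad b'\in\{b,\,b-\delta\},\qquad0<\beta'\le\beta\eta/16,$$

forming $\psi'$ from these data, and setting $h'=\min\{h,\psi'\}$. On $B'$ we have $h=bn^0\ge\psi'$, so the successor is again a state. The numbers $\delta$ start from $\eta/128$ and decrease at least 64-fold at each step. Thus all values $b$ stay in $[0,1]$.

Call a query *settled* in a state if its answer has $\nabla\Gamma(w)=0$, or satisfies (11) with $\|n\|_B\ge1$.

**Lemma 3.** *A settled query remains settled, with the same answer, in every successor. The answer $(v,u)$ to an unsettled query satisfies*

$$r_0|v-b|+\sum_{i=2}^{k+1}r_i|u^i|\le\beta,\qquad|u^1|\le\beta\eta+2\theta|v-b|+\sum_{i=2}^{k+1}|u^i|.\tag{12}$$

**Proof.** Let $\zeta=\|n\|_B\ge1$. Then $n\notin B'$ and $\|n\|_{B'}\le4(\zeta+1)\le8\zeta$. Therefore

$$\psi'(n)\ge bn^0-2\theta\delta-8\zeta\beta'\ge bn^0-\beta\eta\zeta\ge\psi(n),$$

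where the last step uses $\zeta-1+\eta\ge\eta\zeta$. Hence $h'(n)=h(n)$. Since also $W(h)\subset W(h')$, the optimality conditions of a settled query are preserved.

For an unsettled query, $n$ lies in the relative interior of $B$, and $\langle n,w\rangle=\psi(n)$. Every sufficiently small vector $d$ supported on $I$ then satisfies

$$\langle d,w\rangle\ge\psi(n+d)-\psi(n)\ge bd^0-\beta\max_{i\in I}|d^i|/r_i.$$

This gives the first inequality in (12). The second follows from $\langle n,w\rangle=\psi(n)$, since $n^1=1$ and $|\psi(n)-bn^0|\le\beta\eta$. ∎

Suppose all the queries of a method are settled in some state. The method then gives the same estimate in successors with optimal values $b$ and $b-\delta$. In one of them its error is at least $\delta/2$.

**Proof of the lower bound in Theorem 1.** Let the method make $N$ queries. Put

$$D=8N,\qquad\eta=1/(4D),\qquad k=\min\{m-1,D\},\qquad\theta=2/R.$$

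We build a tree in which each state has four successors. Contract $B$ about its centre by the factor $1-\eta$. Then replace its $i$th side by the left or the right third of that side, where $i$ runs cyclically through $2,\dots,k+1$ as the depth increases. Combine each of these two boxes with each of the two values $b'$. Finally, put

$$r=\min_{2\le j\le k+1}r_j',\qquad\beta'=\frac{\beta\eta}{128}\min\Big\{1,\frac{r^2}{\theta^2}\Big\}.$$

The half-lengths and the numbers $\beta,\delta$ depend only on the depth. Down to depth $D$ we have

$$r_0'\ge\theta/4,\qquad\frac{3^{-\lceil D/k\rceil}}{4\sqrt k}\le r\le\frac12.\tag{13}$$

*We claim that, for a state of depth less than $D$, every generalized query is settled in at least one of its four successors.* Suppose it is settled in none. By (12) and (13), all four answers satisfy

$$|v-b'|\le4\beta'/\theta,\qquad\sum_{j=1}^{k+1}|u^j|\le7\beta'/r.\tag{14}$$

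Fix $b'$, and mark the right and left successors by $+$ and $-$. Put $z=\nabla\Phi(u_+)-\nabla\Phi(u_-)$. By (11), $z^j=s_+n_+^j-s_-n_-^j$, and this vanishes for $j>k+1$. A convex function with 1-Lipschitz gradient satisfies $|z|^2\le\langle z,u_+-u_-\rangle$. Thus (14) gives $|z|\le14\beta'/r$. The two thirds are separated by at least $2r$, so

$$2rs_+\le s_+(n_+^i-n_-^i)=z^i-n_-^iz^1\le\sqrt2\,|z|\le20\beta'/r.$$

Consequently

$$0<\gamma'(v_+)=s_+n_+^0\le20\theta\beta'/r^2.$$

This holds for both choices of $b'$. By (14), the two values of $v_+$ differ by at least $\delta-8\beta'/\theta$. By $\mathbf A_2$, so do the two values of $\gamma'(v_+)$. We arrive at

$$\frac{\beta\eta}4=\theta\delta\le\beta'\Big(8+\frac{20\theta^2}{r^2}\Big)\le\frac{28}{128}\,\beta\eta,$$

a contradiction. The claim is proved.

Now choose a path of length $D+1$ in the tree uniformly at random, and fix the random choices of the method. In each state on the path, run the method on $W(h)$ and count its queries preceding the first unsettled one. By Lemma 3, this count never decreases. If it is less than $N$, the next query is the same in all four successors. By the claim, the count then increases with conditional probability at least $1/4$.

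Among the first $D$ steps, the expected number that begin with count less than $N$ is therefore at most $4N$. By Markov's inequality, all $N$ queries are settled at depth $D$ with probability at least $1/2$. The last step chooses between two optimal values at distance $\delta_D$, the value of $\delta$ at depth $D$. So the error is at least $\delta_D/2$ with probability at least $1/4$.

Averaging over the random choices of the method, we see that success with probability greater than $3/4$ on every problem requires $\varepsilon\ge\delta_D/2$. Use (13), together with $k\le D$ and $\lceil D/k\rceil\le1+D/(m-1)$. The recurrence for $\beta$ gives

$$L\le\ln\frac2{\delta_D}\le C_5D\ln(2D)+2D\Big(\frac{D\ln3}{m-1}-\ln R\Big)_+.$$

One of the two terms on the right is at least $L/2$. If it is the first, then $D\ge C_6L/\ln L$. If it is the second, then both

$$D\ge\frac{(m-1)\ln R}{\ln3}\qquad\text{and}\qquad D^2\ge\frac{(m-1)L}{4\ln3},$$

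so that $D\ge C_7M$. ∎

$\boxed{\mathbf{4.}}$ When $m\ge2N$, a new direction can be introduced at every query. This leads to explicit constants.

**Proof of Theorem 2.** The upper bound is Lemma 1. For the lower bound put

$$\vartheta=1-e^{-2\Lambda/N},\qquad\chi=\frac2{2+\vartheta},\qquad\sigma_j=e^{2\Lambda j/N},\qquad r_j=\sqrt{\vartheta\sigma_j}.$$

Then $\sigma_j=1+r_1^2+\dots+r_j^2$ and $\sigma_N=1+R^2$.

Start with $a_0=0$, $\delta_0=1$ and $z_0=(1,0)$. On receiving the $j$th query $q_j=(\mu_j,-p_j)$, choose a unit vector $e_j\in E_m$ orthogonal to $p_1,\dots,p_j$ and to $e_1,\dots,e_{j-1}$. In this section, a superscript $i\ge1$ denotes the component along $e_i$. Put

$$\xi_j=\frac{\chi\delta_{j-1}r_j}{2\sigma_j},\qquad\delta_j=\frac{\xi_jr_j}2=\frac{\chi\vartheta}4\,\delta_{j-1},\qquad z_j=(b_j,\xi_je_j),\qquad a_j=b_j+\delta_j.$$

The number $b_j$ will be either $a_{j-1}$ or $a_{j-1}+\chi\delta_{j-1}$. In both cases $[a_j,a_j+\delta_j]\subset[a_{j-1},a_{j-1}+\delta_{j-1}]$, because $\chi(1+\vartheta/2)=1$.

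We answer with the projection $w_j$ of $q_j$ on

$$W_j=\operatorname{conv}\{z_0,\dots,z_j\}+K_j,\qquad K_j=\Big\{(v,u):v\ge\sum_{i\le j}r_i(-u^i)_+\Big\}.$$

The residual lies in the cone dual to $K_j$. Thus

$$w_j-q_j=t(1,\lambda),\qquad t\ge0,\quad\lambda=\sum_{i\le j}\lambda^ie_i,\quad0\le\lambda^i\le r_i.$$

We show that $b_j$ can be chosen so that

$$w_j=q_j\qquad\text{or}\qquad\langle(1,\lambda),w_j\rangle\le a_j.\tag{15}$$

First try the larger value of $b_j$. Write the projection $w$ as a convex combination of $z_0,\dots,z_j$ plus a vector $\kappa\in K_j$. Let $\alpha$ be the coefficient of $z_j$.

Suppose $t\sigma_j>\alpha\chi\delta_{j-1}$. Then $t>0$, and optimality gives

$$0=\langle(1,\lambda),\kappa\rangle\ge\sum_{i\le j}\big[r_i(-\kappa^i)_++\lambda^i\kappa^i\big].$$

Each summand is nonnegative, so $\lambda^j>0$ implies $\kappa^j\le0$. Since $p_j\perp e_j$, we have $t\lambda^j=\alpha\xi_j+\kappa^j$. In all cases, therefore, $\lambda^j\le\alpha\xi_j/t\le r_j/2$. It follows that

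$$\langle(1,\lambda),w\rangle\le\langle(1,\lambda),z_j\rangle\le b_j+\delta_j=a_j,$$

and we keep the larger value of $b_j$.

Suppose instead that $t\sigma_j\le\alpha\chi\delta_{j-1}$. Take the smaller value of $b_j$. The new set $W_j$ contains $\tilde w=w-(\alpha\chi\delta_{j-1},0)$. Moreover,

$$q_j-\tilde w=(\alpha\chi\delta_{j-1}-t,\,-t\lambda)\in K_j,$$

because $\alpha\chi\delta_{j-1}-t\ge t(\sigma_j-1)\ge t\sum_{i\le j}r_i\lambda^i$. Hence $q_j\in W_j$. This proves (15).

After $N$ queries choose any $b\in[a_N,a_N+\delta_N]$, and put

$$W=\operatorname{conv}\{z_0,\dots,z_N,(b,0)\}+K_N,\qquad p_*=\sum_{i\le N}r_ie_i.$$

Here $|p_*|=R$, and $\langle(1,p_*),z_j\rangle=a_j+\delta_j\ge b$ for all $j$. Thus $W$ satisfies $\mathbf A_1$ with $f_*=b$.

It remains to check that each $w_j$ is the projection of $q_j$ on this final set. The points $w_j,z_0,\dots,z_j$ have zero components along $e_i$ for $i>j$. So the cone component of $w_j$ belongs to $K_N$, and $w_j\in W$.

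If $w_j\ne q_j$, the functional $\langle(1,\lambda),\cdot\rangle$ is nonnegative on $K_N$. Its values at $z_0,\dots,z_j$ are at least its value at $w_j$, by optimality in $W_j$. Its values at the remaining generators are $b_i$, $i>j$, and $b$. These are at least $a_j$, so (15) yields (5).

The answers are therefore correct for every such $b$, and $\mathcal E(N)\ge\delta_N/2$. Finally, $1/\vartheta\le1+N/(2\Lambda)$, whence

$$\delta_{j-1}/\delta_j=2+4/\vartheta\le6+2N/\Lambda.\qquad∎$$

For $L\ge2$ and $m\ge4L$, combining (4) with $N(\varepsilon)\le2L$ gives

$$N(\varepsilon)\ge\frac{L-\ln2}{\ln(6+4L/\Lambda)}.$$

In this range the upper bound in (3) has the correct order for every $R\ge1$.

$\boxed{\mathbf{5.}}$ With one constraint, the contributions of the two parameters can be separated.

**Theorem 3.** *Let $m=R=1$ and $\varepsilon\to0$, and consider deterministic methods with ordinary queries.*

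(a) *If both parameters are free, then $N(\varepsilon)=(1+o(1))\sqrt{2\log_2(1/\varepsilon)}$.*

(b) *If $p=0$ in every query, the least sufficient number of queries is $(1+o(1))L/\ln L$.*

(c) *If the level is never raised above the initial lower bound, that is, $\mu\le0$ in every query, then at least $\frac16\log_2(1/\varepsilon)-O(1)$ queries are necessary.*

**Proof.** For the upper bound in (a), maintain an interval $[c-r,c+r]$ containing $p_*$, starting with $[-1,1]$. At each of $N$ steps apply Lemma 2 with $\omega=r/N$ and $\ell=r$, and update both intervals. The new half-length is $r(1+1/N)/2$, and $\delta$ is multiplied by at most $(N+2)r$. After $j\le N$ steps, $r\le e\,2^{-j}$. Hence

$$\mathcal E(N)\le[e(N+2)]^N\,2^{-N(N-1)/2}.\tag{16}$$

The upper bound in (b) follows from Lemma 1.

For the lower bounds use the states of § 3 with $k=0$ and $\theta=1$. A box is now an interval $[c-r,c+r]\subset[1,2]$ of values of $n^0$. If a query is unsettled in a successor, then (11) and (12) give

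$$(v-\mu,\,u+p)=s(n^0,1),\quad s>0,\quad n^0\in\operatorname{int}B',\qquad|v-b'|\le\frac{\beta'}{r'},\quad|u|\le\frac{3\beta'}{r'}.\tag{17}$$

In each case we choose a successor that settles the next query. By Lemma 3, the worst error after $N$ queries is then at least $\delta_N/2$.

(a) Let $\eta=1/(4N)$. Take for $B'$ a half of the interval contracted by $1-\eta$, and put $\beta'=\beta\eta r'/64$. Choose $b'$ so that $|b'-\mu-cp|\ge\delta/2$. Under (17),

$$|s(n^0-c)-(b'-\mu-cp)|\le7\beta'/r'<\delta/2.$$

So $n^0-c$ would have the sign of $b'-\mu-cp$. Choosing the half on which it has the opposite sign settles the query. At depth $j\le N$ the half-length is at least $2^{-j-2}$. Thus

$$\log_2(1/\delta_N)\le N^2/2+O(N\ln N).$$

Together with (16), this proves (a).

(b) Keep the same $\eta$ and the same formula for $\beta'$, but take the whole contracted interval for $B'$. Then $r'\ge1/4$. Choose $b'$ with $|b'-\mu|\ge\delta/2$. Since $p=0$, (17) would give $v-\mu=n^0u$, and hence $|b'-\mu|\le7\beta'/r'<\delta/2$. The query is therefore settled, and $\ln(1/\delta_N)\le N\ln N+O(N)$.

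(c) Let $\eta=1/4$, $b'=b=1$ and $\beta'=\beta/64$. Take for $B'$ the left or the right third of the contracted interval. Then $r'=r/4$, and $\beta'/r'^2\le1/32$ in every successor. Suppose (17) holds for both thirds. Since $\mu\le0$, we have $v_+-\mu\ge1/2$, and so $s_+\ge1/4$. But then

$$r'/2\le s_+(n_+^0-n_-^0)=(v_+-v_-)-n_-^0(u_+-u_-)\le14\beta'/r'<r'/2,$$

which is impossible. One of the thirds thus settles the query, and $\delta_N=2^{-6N-9}$. ∎

$\boxed{\mathbf{6.}}$ Theorems 1 and 3 also hold for convex constraints $g(x)\le0$. One defines $W$ by $g(x)\le u$ and uses $|(g(x)+p)_+|^2$ in (2). The upper bounds use only convexity and $\mathbf A_1$. The examples $W(h)$ remain admissible because they are closed under increasing any coordinate.

Their lower bounds also persist for differentiable $f$ on the whole space, as assumed in [1]. Replace each $h$ by $h-\rho|n|^2$, with $\rho>0$ small. Settled queries behave as before, and (12) holds for $w+2\rho n-\rho|n|^2(0,1,0,\dots,0)$ in place of $w$. The estimates for answers and the optimal values thus change by $O(\rho)$, uniformly in the query. The trees are finite and each contradiction above has a positive margin, so the arguments survive.

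The resulting set is the epigraph of

$$V(u)=\max_{n\in Q}\frac{h(n)-\rho|n|^2-\sum_{i\ge1}n^iu^i}{n^0}.$$

Strict concavity of the numerator makes the maximizer unique, so $V$ is differentiable. It suffices to take $f(u,z)=V(u)+z^2$ and $g(u,z)=u$ on $E_{m+1}$.

Some bound on the weight is indispensable. A single minimization of $v^2+\tau|u|^2/2$ on $W$ determines $f_*$ to within $R\sqrt{2/\tau}$.

We have counted exact auxiliary minimizations only. Their cost and the cost of finding centres of gravity are not included. Updates that use second derivatives of the problem, such as (7) and (8) of [1], lie outside the model. Finally, when $\Lambda>L^{9/10}$, $M>L/\ln L$ and $m<4L$ hold together, our bounds determine $N(\varepsilon)$ only to within a factor $O(\ln L)$.
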